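# Exact and Asymptotic Optimality of Key Superposition for Robust, Private and Secure Cache-aided Retrieval under Linearity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The key superposition scheme of Yan and Tuninetti lets $K$ cache-aided users retrieve linear functions of $N$ files, securely and privately, from any $L$ out of $H$ MDS coded servers. They proved that its load is within a factor of eight of the optimum, except when $N<K$ and the cache holds fewer than two files. This paper derives converses that cover every memory size, for schemes that obey a linearity constraint and whose private user randomness is negligible compared with a file.

Under linear placement, key superposition is exactly optimal if $N=2$, or if the cached keys have the smallest size that security permits, or if the delivery is *local*, meaning that a change of demand affects the signals only through the two files concerned. It is also exactly optimal under arbitrary placement with local linear delivery. Under linear placement with no further condition, its multiplicative gap tends to one as $\max\{N,K\}\to\infty$, uniformly in the memory size and in $L,H$.

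## I. Introduction

In the coded caching model of Maddah-Ali and Niesen (MAN) [1], caches are filled before the demands are known, so that one coded transmission can later serve several users. With at least as many files as users, the MAN scheme is optimal under uncoded placement [2], [3]. For unrestricted placement, Yu *et al.* [4] determined the optimal load within a factor of $2.00884$.

*Security and Privacy:* Sengupta *et al.* [5] protected the library from a wiretapper by adding keys to the caches. Yan and Tuninetti [6] superposed privacy keys on these security keys, which hides the demands at no further cost. Fang *et al.* [9] obtained a gap of $9/2$ in a different model, where a user must also learn nothing about the files it did not request.

*Coded Servers:* Yan and Tuninetti [7] extended key superposition to Robust, Secure and Private Linear Function Retrieval (RSP-LFR) from Maximum Distance Separable (MDS) coded servers. Their Theorem 2 bounds the gap to the optimal load by constants up to $6.02652$ for $N\ge K$, and by $8$ for $N<K$ and memory size $M\ge2$. It gives no bound for $N<K$ and $1\le M<2$. Their Theorem 3 shows that the corner points are optimal among the schemes they derive from Placement Delivery Arrays (PDAs).

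*Converses under Structural Constraints:* The closest exact result is that of Bahrami *et al.* [8], who characterized secure delivery under uncoded placement for $N\ge K$. Converses for linear caching schemes with three files and three users appear in [10]–[12]. In particular, Cao and Xu [11] use intersections of subspaces as auxiliary random variables, and so do we.

### A. Contributions and Paper Organization

We sharpen the gap of [7, Theorem 2] within several classes of schemes, each containing all the PDA-based schemes of [7]. Throughout, the users' private randomness is negligible compared with a file.

1. We determine the exact tradeoff, for all $N,K,L,H$ and $M$, in three classes: linear placement with minimal keys and arbitrary delivery; linear placement with local delivery; and arbitrary placement with local linear delivery.
2. For $N=2$, we determine the exact tradeoff under linear placement alone.
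3. For general $N$ under linear placement alone, we give explicit converses. They show that the gap tends to one, uniformly in $M$, when either $N$ or $K$ grows.

All three results include the regime left open in [7]. The caches may be coded across files and keys.

Section II states the model. Section III introduces the main tool with an example. Section IV lists the results, which are proved in Sections V–VII. Section VIII gives numerical values and Section IX concludes.

### B. Notation Convention

We write $[n]=\{1,\dots,n\}$, $W_A=(W_n)_{n\in A}$ and $W=W_{[N]}$. Entropy and mutual information in base $q$ are denoted by $\mathsf H$ and $\mathsf I$. A subspace $U$ of linear forms in a uniform vector over $\mathbb F_q$ is identified with the random variable that lists the values of those forms. Thus $\mathsf H(U)=\dim U$ and $\mathsf I(U;U')=\dim(U\cap U')$.

## II. System Model

We use the model of [7]. There are $N\ge2$ independent uniform files $W_n\in\mathbb F_q^B$. Each is encoded by a linear $(H,L)$ MDS code, and server $h\in[H]$ holds the $h$-th coded subfile of every file. The servers share randomness $V$, and user $k\in[K]$ has private randomness $P_k$. Let $P=P_{[K]}$.

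*Placement Phase:* User $k$ stores $Z_k=\varphi_k(P_k,V,W)$, of length at most $MB$, where $M\in[1,N]$.

*Delivery Phase:* User $k$ wants the linear combination $W_{\mathbf d_k}$ of the files with coefficient vector $\mathbf d_k\in\mathbb F_q^N$. It sends queries $Q_k$ computed from $(\mathbf d_k,Z_k)$. Server $h$ broadcasts a signal $X_h$ of length at most $R_hB$, computed from $V$, its storage and the queries it received. The load is $R=\sum_hR_h$.

The files, $V$, the $P_k$ and the $\mathbf d_k$ are mutually independent, and every demand has positive probability. A scheme must satisfy:

- **Robust correctness:** $\mathsf H(W_{\mathbf d_k}\mid X_{\mathcal L},\mathbf d_k,Z_k)=0$ for all $k$ and all $\mathcal L\subseteq[H]$ with $|\mathcal L|=L$.
- **Security:** $\mathsf I(W;X_{[H]})=0$.
- **User-side privacy:** $\mathsf I(\mathbf d_{[K]\setminus S};Z_S,X_{[H]},\mathbf d_S\mid W)=0$ for all nonempty $S\subseteq[K]$.
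- **Server-side privacy:** $\mathsf I(\mathbf d_{[K]};Q_{[K]},W,V)=0$.

For $d\in[N]^K$, let $X_h^d$ be the signal of server $h$ when each user $k$ requests the single file $W_{d_k}$. All these signals are functions of the same $(W,V,P)$.

**Definition 1.** Let $V$ be a uniform vector over $\mathbb F_q$, of any length.

- The *placement is linear* if, for every $k$ and every value of $P_k$, the cache $Z_k$ is an affine function of $(W,V)$.
- The *delivery is linear* if, for every $h$, $d$ and value of $P$, the signal $X_h^d$ is an affine function of $(W,V)$.
- The *delivery is local* if $\mathsf H(X_h^{d'}\mid X_h^d,W_{d_k},W_{d'_k},P)=0$ for all $h$, whenever $d$ and $d'$ differ only in entry $k$.
- The *keys are minimal* if $\mathsf H(Z_k\mid W,P_k)=\mathsf H(W_n\mid Z_k,P_k)$ for all $k$ and $n$.

*Objective:* For a class $\mathcal C$ of schemes, $R^*_{\mathcal C}(M)$ is the infimum of all $R$ with the following property. For every $\epsilon>0$, there are a file length $B$ and a scheme in $\mathcal C$ with memory size at most $M+\epsilon$, load at most $R+\epsilon$, and $\mathsf H(P)\le\epsilon B$. For the class of all schemes with linear placement we write $R^*_{\rm lin}(M)$.

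*Remark 1 (Meaning of the conditions).* Security and correctness force
$$\mathsf H(Z_k\mid W)\ge \mathsf I(X_{[H]};Z_k,W)\ge\mathsf H(W_n\mid Z_k),$$
where the signals are those for a demand with $d_k=n$. Minimal keys meet this one-time-pad bound, apart from the negligible $P_k$.

The schemes of [7] have all four properties. They cache one independent key packet for each missing packet of a file. A change of demand alters the multicast packets by a linear function of the old and new files. Their $P_k$ is a vector in $\mathbb F_q^N$, whose length does not grow with $B$. Memory sharing preserves these properties.

## III. Subspace Chains and A Toy Example

Our converses sort the cached linear forms into nested layers. The construction repeats the standard uncrossing step, which replaces two subspaces by their sum and their intersection.

### A. Subspace Chains

**Definition 2.** Let $\mathcal E$ be the space of linear forms in a uniform vector, and let $Y_1,Y_2,\ldots$ be subspaces containing a subspace $O$. Their *chain with base $O$* is given by $U_0(j)=\mathcal E$ and, for $i\ge1$,
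$$U_i(0)=O,\qquad U_i(j)=U_i(j-1)+\big(Y_j\cap U_{i-1}(j-1)\big).$$

By induction, $U_1(j)\supseteq U_2(j)\supseteq\cdots\supseteq O$, and $U_i(j)=O$ for $i>j$. The chain is *monotone*: each $U_i(j)$ can only grow when $j$, $O$ or the $Y_k$ are enlarged.

**Lemma 1.** *For every random variable $T$, linear or not, and all $m,j\ge1$,*
$$\sum_{i=1}^m\mathsf H\big(U_i(j)\mid U_i(j-1),T\big)\le\mathsf H\big(Y_j\mid U_m(j-1),T\big),\tag{1}$$
*with equality if $T$ is constant. Consequently,*
$$\sum_{i=1}^m\mathsf H(U_i(j)\mid O)=\sum_{k=1}^j\mathsf H(Y_k\mid U_m(k-1)),\tag{2}$$
$$\sum_{i=1}^m\mathsf H(U_i(j)\mid T,O)\le\sum_{k=1}^j\mathsf H(Y_k\mid T,O),\tag{3}$$
$$\sum_{i=1}^m\mathsf I(U_i(j);T\mid O)\ge\sum_{k=1}^j\mathsf I(Y_k;T\mid U_m(k-1)).\tag{4}$$

*Proof:* Write $U_i=U_i(j-1)$ and $Y^i=Y_j\cap U_i$, so that $Y_j=Y^0\supseteq Y^1\supseteq\cdots$. For $i\le m$ we have $Y^i+U_m\subseteq U_i$. Hence the $i$-th term of (1) satisfies
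$$\mathsf H(Y^{i-1}\mid U_i,T)\le\mathsf H(Y^{i-1}\mid Y^i,U_m,T).$$
The right sides add up to $\mathsf H(Y_j\mid U_m,T)$. For constant $T$, the $i$-th term is $\dim Y^{i-1}-\dim Y^i$, and these add up to $\mathsf H(Y_j\mid U_m)$.

Summing over the insertions gives (2) and (3). Subtracting the summed inequality (1) from (2) gives (4). ∎

### B. A Toy Example

Take the scheme of [7] with $N=2$, $K=3$, $L=H=1$ and $M=4/3$. Fix all privacy vectors to zero and work modulo $W_1$. With $W_2=(a_1,a_2,a_3)$ and keys $v_{12},v_{13},v_{23}$, the caches are
$$Z_1=\langle a_1,v_{12},v_{13}\rangle,\quad Z_2=\langle a_2,v_{12},v_{23}\rangle,\quad Z_3=\langle a_3,v_{13},v_{23}\rangle .$$
Layer $U_1(j)$ is spanned by the first $j$ caches. Layer $U_2(j)$ holds what is stored twice, so $U_2(2)=\langle v_{12}\rangle$ and $U_2(3)=\langle v_{12},v_{13},v_{23}\rangle$.

Let $D_m(j)$ be the fraction of $W_2$ revealed by $U_m(j)$ and the signal when all users request $W_1$. Here $D_1(j)=j/3$ and $D_2(j)=0$. The proof in Section VI gives one inequality per layer:
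$$R\ge3-\sum_jD_1(j),\qquad 2R\ge2-\sum_jD_2(j).$$
Both are tight, as $R=1$.

Another linear placement may distribute the leakage differently between the layers. However, (3) limits the total to $D_1(j)+D_2(j)\le j(M-1)$. Adding the two inequalities gives $3R\ge5-6(M-1)$, which is the middle segment of the achievable tradeoff.

## IV. Main Results

Put
$$\delta=M-1,\qquad\mu=\frac{M-1}{N-1},\qquad x=K\mu,$$
and, for $t\in[K]$,
$$\ell_t(y)=\frac{2K+1-t}{t+1}-\frac{(K+1)y}{t(t+1)}.$$
The function $r(y)=\max_t\ell_t(y)$ equals $\ell_t(y)$ on $[t-1,t]$ and interpolates the points $\big(t,\frac{K-t}{t+1}\big)$, $t=0,\dots,K$. By [7, Theorem 2], key superposition with the MAN-PDAs and memory sharing achieves
$$R_{\rm MAN}(M)=\frac HL\,r(x).$$
By Remark 1, this load is achievable in every class below.

### A. Exact Load-Memory Tradeoffs

**Theorem 1.** *For all $K$, $L\le H$ and $M\in[1,N]$,*
$$R^*_{\mathcal C}(M)=R_{\rm MAN}(M)$$
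*in each of the following cases.*

1. *$N\ge2$, and $\mathcal C$ consists of the schemes with linear placement and local delivery.*
2. *$N\ge2$, and $\mathcal C$ consists of the schemes with linear placement and minimal keys.*
3. *$N=2$, and $\mathcal C$ consists of all schemes with linear placement.*
4. *$N\ge2$, and $\mathcal C$ consists of the schemes with local linear delivery.*

The signals may be nonlinear in cases 1–3, and the caches may be nonlinear in case 4. Since each class contains the PDA-based schemes, the theorem also extends the optimality of the corner points in [7, Theorem 3].

### B. Arbitrary Linear Placement

**Theorem 2.** *Let $\rho^*=\frac LHR^*_{\rm lin}(M)$. For all $b\in[N-1]$ and $t\in[K]$,*
$$\rho^*\ge\ell_t\Big(\frac{K\delta}{N-b}\Big)-\frac{2(\lceil K/b\rceil-1)\,\delta}{t+1}.\tag{5}$$
*Moreover,*
$$\rho^*\ge\max\{r(KM/N),\ 1-\mu\}.\tag{6}$$
*If $K\ge2$ and $s=\lfloor K/2\rfloor$, then*
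$$\rho^*\ge\frac1{\mu+\zeta}-1,\qquad\text{where }\zeta=2\sqrt{M/s}+4/s.\tag{7}$$

**Theorem 3.** *For $M\in[1,N)$, let $\gamma=1-R^*_{\rm lin}(M)/R_{\rm MAN}(M)$. Then $\gamma=0$ if $M=1$ or $K=1$. Otherwise,*
$$0\le\gamma\le\min\Big\{4\sqrt\mu,\ \frac2{M-1},\ 1-\mu,\ \frac{\zeta}{\mu(1-\mu)}\Big\}.\tag{8}$$
*In all cases $\gamma\le\min\{4(N-1)^{-1/3},\,7K^{-1/7}\}$. Hence*
$$\lim_{\max\{N,K\}\to\infty}\ \sup_{L\le H,\ 1\le M<N}\frac{R_{\rm MAN}(M)}{R^*_{\rm lin}(M)}=1.$$

*Remark 2 (The regime $N<K$, $1\le M<2$).* Under linear placement, the optimal load at $M=1$ is $HK/L$. For fixed $N$ and $M>1$, it tends to $\frac HL\cdot\frac{N-M}{M-1}$ as $K\to\infty$. The rate $K^{-1/7}$ serves only to show uniform convergence. For specific parameters, Theorem 2 is much sharper.

*Remark 3 (What is not proved).* The theorems give no lower bound for unrestricted schemes. For finite $K$ and $N\ge3$, they also leave open whether a linear placement with non-minimal keys and non-local delivery can improve on $R_{\rm MAN}$, within the limits set by Theorem 2.

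## V. Preliminary Lemmas

Fix a scheme with memory size at most $M+\epsilon$, load at most $R+\epsilon$ and $\mathsf H(P)\le\epsilon B$. Let $\rho=LR/H$. As in [7, Lemma 1], we treat $L$ servers as one: $X^d$ denotes the signals $X_h^d$ of the $L$ servers with the smallest loads. We use three conventions.

- The symbols $h$ and $I$ denote entropy and mutual information conditioned on $P$, divided by $B$, and averaged over all relabelings of the users and of the files. As in [10], this makes every expression invariant under a consistent permutation of labels. We call this *symmetry*.
- The relations $\lesssim$, $\gtrsim$ and $\approx$ hold up to $c\epsilon$, where $c$ depends only on $N$ and $K$. The error disappears when $\epsilon\to0$.
- Under linear placement and given $P$, each $Z_k$ is a subspace of linear forms in $(W,V)$. For $A\subseteq[N]$, we denote by $U^A_i(j)$ the chain of $Z_1+W_A,Z_2+W_A,\ldots$ with base $W_A$.

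Lemma 1 holds for each value of $P$ and each labeling, and therefore also for $h$ and $I$.

**Lemma 2.** *For every $d\in[N]^K$ and $k\in[K]$,*
$$h(X^d)\lesssim\rho,\quad I(W;X^d)\approx0,\quad h(W_{d_k}\mid X^d,Z_k)=0,\quad h(Z_k\mid X^d,W_{d_k})\lesssim\delta.\tag{9}$$
*If $d$ and $d'$ agree on $S\subseteq[K]$, and $Y,Y'$ are functions of $(W,V,P_S)$, then*
$$h(Y\mid X^d,Y')\approx h(Y\mid X^{d'},Y').\tag{10}$$

*Proof:* Given $(W,V)$ and the demands, the pairs $(P_k,Q_k)$ are independent across users. By server-side privacy, the law of $Q_k$ given $(W,V)$ does not depend on the demands. So the law of $(W,V,P_S,Q_{[K]})$ depends only on the demands of the users in $S$. The signals are functions of $(W,V,Q_{[K]})$. This proves (10) with equality when the conditioning is on $P_S$. Conditioning on all of $P$ changes each side by at most $\epsilon$.

The case $S=\emptyset$ shows that security holds for each fixed $d$. Hence $I(W;X^d)\le\mathsf H(P)/B\le\epsilon$. The first and third relations in (9) follow from the choice of servers and from correctness. Finally,
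$$h(Z_k\mid X^d,W_{d_k})=h(Z_k\mid X^d)-h(W_{d_k}\mid X^d)\lesssim M-1.\qquad∎$$

The residual bound $M-1$ is also used in [9], as is the comparison with a delivery in which all users request one reference file.

**Lemma 3.** *Let $\emptyset\ne A\subsetneq[N]$ and $n\notin A$. If $d_k\in A$, then*
$$I(W_n;Z_k\mid X^d,W_A)\lesssim\frac{\delta}{N-|A|}.\tag{11}$$
*If the placement is linear and $d_1,\dots,d_j\in A$, then*
$$\sum_{m\ge1}I\big(W_n;U_m^A(j)\mid X^d,W_A\big)\lesssim\frac{j\delta}{N-|A|}.\tag{12}$$

*Proof:* Let $Y$ be $Z_k$ or $U_m^A(j)$. By (10), we may assume that all remaining users also request files in $A$. By symmetry, $I(W_n;Y\mid X^d,W_A)$ is then the same for all $n\notin A$. By (9) and subadditivity,
$$\sum_{n\notin A}I(W_n;Y\mid X^d,W_A)\lesssim I(W;Y\mid X^d,W_A)\le h(Y\mid X^d,W_A).$$
Now (11) follows from (9), and (12) follows from (3) and (9). The terms with $m>j$ vanish. ∎

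**Lemma 4.** *Let $t\in[K]$. Suppose that numbers $D_m(j)$, for $m\in[t]$ and $0\le j\le K$, satisfy*
$$m\rho\gtrsim K-(m-1)-\eta-\sum_{j=0}^KD_m(j)\qquad\text{and}\qquad\sum_{m=1}^tD_m(j)\lesssim j\nu .$$
*Then $\rho\gtrsim\ell_t(K\nu)-2\eta/(t+1)$.*

*Proof:* Summing over $m$ gives
$$\tfrac{t(t+1)}2\,\rho\gtrsim Kt-\tfrac{t(t-1)}2-t\eta-\tfrac{K(K+1)}2\,\nu.\qquad∎$$

## VI. Exact Tradeoffs (Proof of Theorem 1)

It suffices to verify the hypotheses of Lemma 4 with $\eta=0$ and $\nu=\mu$, for every $t\in[K]$. Let $X^0$ be the signal when all users request $W_1$. For $k\in[K]$, let $X^k$ be the signal when user $k$ requests $W_2$ and all others request $W_1$.

### A. Linear Placement

Write $U_m(j)=U_m^{\{1\}}(j)$ and put $D_m(K)=I(W_2;U_m(K)\mid X^0,W_1)$. Apply (4) with $T=(X^0,W_2)$. Each of the first $m-1$ layers contributes at most $h(X^0)+1$, and layer $m$ contributes at most $h(X^0)+D_m(K)$. Thus
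$$m\rho+(m-1)+D_m(K)\gtrsim\sum_{k=1}^KI\big(Z_k;X^0,W_2\mid U_m(k-1)\big).\tag{13}$$
By (12), $\sum_mD_m(K)\lesssim K\mu$.

Fix $k$ and $m$, and abbreviate $U=U_m(k-1)$. Since conditioning reduces entropy,
$$I(Z_k;X^0,W_2\mid U)\ge h(Z_k\mid U,X^k)-h(Z_k\mid U,X^0,W_2).\tag{14}$$
It remains to show that the right side is $\gtrsim1-D_m(k-1)$, for numbers satisfying $\sum_mD_m(k-1)\lesssim(k-1)\mu$.

In cases 1 and 2, take $D_m(k-1)=I(W_2;U\mid X^k,W_1)$. The required bound on the sum is (12). Since user $k$ decodes $W_2$ from $X^k$,
$$h(Z_k\mid U,X^k)\approx1-D_m(k-1)+h(Z_k\mid U,X^k,W_2).$$
So these two cases reduce to proving
$$h(Z_k\mid U,X^k,W_2)\approx h(Z_k\mid U,X^0,W_2).\tag{15}$$

*Case 1 (local delivery):* Given $(W_1,W_2,P)$, the signals $X^0$ and $X^k$ determine each other. As $U\supseteq W_1$, (15) holds with equality.

*Case 2 (minimal keys):* For each user $l$, let $C_l=Z_l\cap W$ be the space of cached forms that involve only the library. Then $h(Z_l\mid W)=h(Z_l)-h(C_l)$ and $h(W_n\mid Z_l)=h(W_n\mid C_l)$. Minimality therefore gives $h(Z_l)=h(C_l,W_n)$ for every $n$. By (9),
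$$h(Z_l\mid X^d,C_l,W_{d_l})=h(Z_l\mid X^d)-h(C_l,W_{d_l}\mid X^d)\lesssim0.\tag{16}$$

Let $\widehat U_i(j)$ be the chain of $C_1+W_1,C_2+W_1,\ldots$ with base $W_1$. It lies in $W$, and $\widehat U_i(j)\subseteq U_i(j)$ by monotonicity. Let $X$ be either $X^0$ or $X^k$. In both, users $1,\dots,k-1$ request $W_1$. Using (3), (16), (2) and security in turn,
$$\begin{aligned}\sum_{i=1}^Kh(U_i(k-1)\mid X,W_1)&\le\sum_{l<k}h(Z_l\mid X,W_1)\lesssim\sum_{l<k}h(C_l\mid W_1)\\&=\sum_{i=1}^Kh(\widehat U_i(k-1)\mid W_1)\approx\sum_{i=1}^Kh(\widehat U_i(k-1)\mid X,W_1).\end{aligned}$$
Each term of the first sum is at least the corresponding term of the last. Hence $h(U\mid X,\widehat U)\approx0$, where $\widehat U=\widehat U_m(k-1)$. Together with (16) and security, this gives
$$h(Z_k\mid U,X,W_2)\approx h(C_k\mid\widehat U,X,W_2)\approx h(C_k\mid\widehat U,W_2).$$
The last expression does not depend on $X$, which proves (15).

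*Case 3 ($N=2$):* Take instead $D_m(k-1)=h(U\mid X^k,W_1)$. By (3) and (9), $\sum_mD_m(k-1)\lesssim(k-1)\delta=(k-1)\mu$. Since $W=(W_1,W_2)$,
$$h(Z_k\mid U,X^k)\ge h(Z_k\mid X^k,W_1)-D_m(k-1)\approx1+h(Z_k\mid X^k,W)-D_m(k-1),$$
while $h(Z_k\mid U,X^0,W_2)\le h(Z_k\mid X^0,W)$. By (10) and symmetry,
$$h(Z_k\mid X^k,W)\approx h(Z_k\mid X^{(2,\dots,2)},W)=h(Z_k\mid X^0,W).$$
So the right side of (14) is $\gtrsim1-D_m(k-1)$.

### B. Local Linear Delivery

In case 4 we form the chain from the signals. For $0\le k\le K$, let $T_k=X^k+W_1$, viewed as a subspace. By locality, $T_*=T_k+W_2$ does not depend on $k$. By (9),
$$h(T_*\mid W_1)\lesssim\rho+1,\qquad h(T_*\mid T_k)\approx1.$$

Let $U_i(k)$ be the chain with base $W_1$ after inserting $T_0,\dots,T_{k-1}$. Number its layers in the opposite direction: put $\Lambda_i(k)=U_{k+1-i}(k)$ for $0\le i\le k$, and $\Lambda_i(k)=T_*$ for $i>k$. Then $\Lambda_0(k)=W_1$ and, for $i\ge1$,
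$$\Lambda_i(k+1)=\Lambda_{i-1}(k)+\big(T_k\cap\Lambda_i(k)\big).$$
Counting dimensions gives
$$h(\Lambda_i(k))-h(\Lambda_i(k+1))=h(\Lambda_i(k)\mid T_k)-h(\Lambda_{i-1}(k)\mid T_k).$$
Sum over $i\in[m]$ and $0\le k\le K$. All layers lie between $W_1$ and $T_*$, so
$$m(\rho+1)\gtrsim\sum_{k=0}^Kh(\Lambda_m(k)\mid T_k)\approx K+1-\sum_{k=1}^Kh(T_*\mid T_k,\Lambda_m(k)).$$

Put $D_m(0)=0$ and $D_m(k)=I(Z_k;T_*\mid\Lambda_m(k))$ for $k\in[K]$. The pair $(Z_k,T_k)$ determines $T_*$, and $T_k\subseteq T_*$. Hence
$$h(T_*\mid T_k,\Lambda_m(k))=I(Z_k;T_*\mid T_k,\Lambda_m(k))\le D_m(k),$$
which gives the first hypothesis of Lemma 4.

For the second, apply (4) with $T=Z_k$ and $m=j=k$:
$$\sum_{i=1}^kI(Z_k;U_i(k)\mid W_1)\ge\sum_{j=0}^{k-1}I(Z_k;T_j\mid W_1).$$
Subtract both sides from $k\,I(Z_k;T_*\mid W_1)$. User $k$ requests $W_1$ in $X^j$ for every $j<k$, so (11) yields
$$\sum_{m\ge1}D_m(k)\le\sum_{j=0}^{k-1}I(Z_k;W_2\mid X^j,W_1)\lesssim k\mu.$$
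This completes the proof of Theorem 1. ∎

## VII. Arbitrary Linear Placement (Proofs of Theorems 2 and 3)

Without a further assumption, we cannot establish (15). The following three arguments avoid it in different ways.

### A. Demands in Blocks (Proof of (5))

Let $g=\lceil K/b\rceil-1$, $d_k=\lceil k/(g+1)\rceil\in[b]$ and $A=[b+1]$. Put
$$e_k=h\big(Z_k\mid U_m^A(k-1),X^d\big)\lesssim\delta\qquad(k\in[K]),$$
and $e_k=0$ for $k>K$. By (4) with $T=X^d$,
$$m\rho\gtrsim\sum_{k=1}^Kh\big(Z_k\mid U_m^A(k-1)\big)-\sum_{k=1}^Ke_k.\tag{17}$$

For each $k\in[K]$, choose a user $k'$ and a demand vector $d'$ as follows.

- If $k+g\le K$, let $k'=k+g$ and $d'=d$.
- Otherwise, let $k'=k$, and obtain $d'$ from $d$ by changing entry $k$ to $b+1$.

Let $n=d'_{k'}$ and $A'=A\setminus\{n\}$. In both cases, users $1,\dots,k-1$ request files in $A'$. Put $U=U_m^{A'}(k-1)$ and $D_m(k-1)=I(W_n;U\mid X^{d'},W_{A'})$. By symmetry and correctness,
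$$\begin{aligned}h\big(Z_k\mid U_m^{[b]}(k-1)\big)=h(Z_{k'}\mid U)&\ge h(W_n\mid U,X^{d'})+h(Z_{k'}\mid U,W_n,X^{d'})\\&\gtrsim1-D_m(k-1)+e_{k+g}.\end{aligned}\tag{18}$$
When $k+g\le K$, the last step uses $U+W_n\subseteq U_m^A(k'-1)$. Otherwise it uses $e_{k+g}=0$.

Put $D_m(K)=I(W_{b+1};U_m^{[b]}(K)\mid X^d,W_{[b]})$. By (2) and monotonicity,
$$\sum_kh\big(Z_k\mid U_m^A(k-1)\big)\ge\sum_kh\big(Z_k\mid U_m^{[b]}(k-1)\big)-\sum_{i=1}^mI\big(W_{b+1};U_i^{[b]}(K)\mid W_{[b]}\big).\tag{19}$$
By security, the last sum is $\lesssim m-1+D_m(K)$. Also $\sum_k(e_k-e_{k+g})\lesssim g\delta$. Combining (17)–(19),
$$m\rho\gtrsim K-(m-1)-g\delta-\sum_{j=0}^KD_m(j).$$
By (12), $\sum_mD_m(j)\lesssim j\delta/(N-b)$. Lemma 4 now gives (5).

### B. Independent Demands (Proof of (6))

Draw $d$ uniformly from $[N]^K$, and average all quantities over $d$ as well. Let $U_i(j)$ be the chain of the subspaces $Y_k=Z_k+W_{d_k}$ with base $\{0\}$. Put $D_m(j)=I(W;U_m(j))/N$.

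Neither $Z_k$ nor $U=U_m(k-1)$ depends on $d_k$. Therefore
$$I(Y_k;X^d\mid U)\ge h(W_{d_k}\mid Z_k,U)\ge\frac{h(W\mid Z_k,U)}N\ge1-D_m(k-1)-\frac{I(W;Y_k\mid U)}N.$$
Sum over $k$. By (4) with $T=X^d$, the left sides add up to $\lesssim m\rho$. By (4) with $T=W$, the last fractions add up to at most $m-1+D_m(K)$. This is the first hypothesis of Lemma 4, with $\eta=0$.

By security, (3) and correctness,
$$N\sum_mD_m(j)\lesssim\sum_mh(U_m(j)\mid X^d)\le\sum_{k\le j}h(Z_k\mid X^d)\lesssim jM.$$
Lemma 4 with $\nu=M/N$ gives $\rho\gtrsim r(KM/N)$.

Finally, letting user 1 request $W_2$ shows that $\rho\gtrsim h(W_2\mid Z_1)$. By (11),
$$h(W_2\mid Z_1)\ge h(W_2\mid Z_1,X^{(1,\dots,1)},W_1)\gtrsim1-\mu.$$

### C. Two Groups of Users (Proof of (7))

Let users $1,\dots,s$ request $W_1$ and all others request $W_2$, and call the signal $X$. Let $U_i(j)$ be the chain of $Z_1,\dots,Z_s$, and $U_i'(j)$ that of $Z_{s+1},\dots,Z_{2s}$, both with base $\{0\}$. We first show that the two chains stay close.

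We use the scalar product of filtrations (see [13], [14]),
$$\langle U,U'\rangle=\sum_{i,i'\ge1}\dim(U_i\cap U'_{i'}),$$
and write $\langle Y,U\rangle=\sum_{i\ge1}\dim(Y\cap U_i)$ for a subspace $Y$. Let $U^+$ result from inserting $Y$ into $U$. Subtract (1) with $T=U'_{i'}$ from its equality case, for large $m$, and sum over $i'$. This gives
$$\langle U^+,U'\rangle\ge\langle U,U'\rangle+\langle Y,U'\rangle.$$
Moreover, $\langle U,U\rangle=\sum_i(2i-1)\dim U_i$, and layer $i$ grows by $\dim(Y\cap U_{i-1})-\dim(Y\cap U_i)$. Hence
$$\langle U^+,U^+\rangle=\langle U,U\rangle+2\langle Y,U\rangle+\dim Y.$$

Let $\Delta=\langle U,U\rangle+\langle U',U'\rangle-2\langle U,U'\rangle$. Inserting $Y=Z_j$ into $U$ and $Y'=Z_{s+j}$ into $U'$ increases $\Delta$ by at most
$$\dim Y+\dim Y'+2\big(\langle Y,U\rangle-\langle Y',U\rangle\big)+2\big(\langle Y',U'\rangle-\langle Y,U'\rangle\big).$$
Exchanging users $j$ and $s+j$ leaves the earlier chains unchanged, so both brackets average to zero. After $j$ insertions, the average of $\Delta/B$ is therefore $\lesssim2jM$.

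Any two flags have a common adapted basis. For a vector $e$ of such a basis, let $\lambda_e$ and $\lambda'_e$ be the largest indices of the layers of $U$ and $U'$ containing it. Then $\Delta=\sum_e(\lambda_e-\lambda_e')^2$. For an integer $u\ge1$,
$$\sum_{m>u}\dim\frac{U_m}{U_m\cap U'_{m-u}}=\sum_e\max\{\lambda_e-\lambda'_e-u,0\}\le\frac{\Delta}{4u}.$$
Consequently,
$$\sum_{m>u}h\big(U_m(j)\mid U'_{m-u}(j)\big)\lesssim\frac{jM}{2u}.\tag{20}$$

Now apply (4) to the first chain with $T=(X,W_1)$. Its users decode $W_1$, so for $m>u$,
$$\begin{aligned}m(\rho+1)&\gtrsim\sum_{j=0}^{s-1}h(W_1\mid X,U_m(j))\\&\ge\sum_{j=0}^{s-1}\Big[h\big(W_1\mid X,U'_{m-u}(j)\big)-h\big(U_m(j)\mid U'_{m-u}(j)\big)\Big].\end{aligned}$$

Put $\nu=\mu+M/(2u)$ and $t=\lceil s\nu\rceil$. The users of the second chain request $W_2$. By monotonicity and (12) with $A=\{2\}$,
$$\sum_{i=1}^th(W_1\mid X,U'_i(j))\gtrsim t-j\mu.$$
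Summing over $m=u+1,\dots,u+t$ and using (20),
$$\frac{t(t+1+2u)}2(\rho+1)\gtrsim st-\frac{s^2\nu}2\ge\frac{st}2.$$
With $u=\lceil\sqrt{sM}/2\rceil$ we have $t+1+2u\le s\mu+2\sqrt{sM}+4=s(\mu+\zeta)$. This proves (7) and completes the proof of Theorem 2. ∎

### D. Gap Results (Proof of Theorem 3)

Achievability gives $\gamma\ge0$. If $M=1$, then (5) with $b=t=1$ gives $\rho^*\ge K=r(0)$. If $K=1$, then (6) gives $\rho^*\ge1-\mu=r(x)$.

Now let $0<\mu<1$ and $K\ge2$. Put $t=\lceil x\rceil$ and $r=r(x)=\ell_t(x)$. Comparing affine functions at the endpoints of $[t-1,t]$ shows that
$$\frac{K-x}{t+1}\le r\le\frac{K-x}t\le\frac{1-\mu}\mu.\tag{21}$$

*First bound in (8):* We may assume $\mu\le1/16$, since $\gamma\le1$. Let $z=\sqrt{2\mu}$ and $b=\lceil(N-1)z/(1+z)\rceil\in[N-1]$. Then
$$\frac{K\delta}{N-b}\le x(1+z),\qquad 2(\lceil K/b\rceil-1)\delta\le\frac{2(K-1)\delta}b\le(K-1)(z+2\mu).$$
By (5) and (21),
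$$r-\rho^*\le\frac{(K+1)z+(K-1)(z+2\mu)}{t+1}\le\frac{2(z+\mu)}{1-\mu}\,r\le4\sqrt\mu\,r.$$

*Second bound:* We have $KM/N=x+(K-x)/N$. By (6) and (21),
$$r-\rho^*\le\frac{(K+1)(K-x)}{t(t+1)N}\le\frac{K+1}{tN}\,r\le\frac{2r}{M-1}.$$

*Third and fourth bounds:* By (6) and (21), $\rho^*/r\ge\mu$. The fourth bound is trivial if $\zeta\ge1-\mu$. Otherwise, (7) and (21) give
$$\frac{\rho^*}r\ge\frac{1-\zeta/(1-\mu)}{1+\zeta/\mu}\ge1-\frac\zeta{\mu(1-\mu)}.$$

*Uniform bounds:* The first two bounds give $\gamma^3\le16\mu\cdot2/\delta=32/(N-1)$, so $\gamma\le4(N-1)^{-1/3}$.

If $\gamma>0$, the first three bounds give $\mu\ge\gamma^2/16$, $M\le3/\gamma$ and $1-\mu\ge\gamma$. Hence $\mu(1-\mu)\ge\gamma^2/32$. Since $s\ge K/3$, also $\zeta\le6\sqrt{M/s}\le18/\sqrt{\gamma K}$. The fourth bound now yields $\gamma^{7/2}\le576/\sqrt K$, so $\gamma\le7K^{-1/7}$. ∎

## VIII. Numerical Results

The table evaluates Theorem 2. Its first four rows use the library and user sizes plotted in [7]. The gap from [7] is measured against all schemes, and ours against all schemes with linear placement. Neither depends on $L$ or $H$. In the classes of Theorem 1, the gap is exactly one.

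| $(N,K)$ | $M$ | Gap in [7] | Upper bound on $R_{\rm MAN}/R^*_{\rm lin}$ | Converse used |
|---|---|---|---|---|
| $(30,10)$ | $6.8$ | $4.01768$ | $1.11$ | (6) |
| $(25,20)$ | $7$ | $4.01768$ | $1.14$ | (6) |
| $(10,30)$ | $4$ | $8$ | $1.32$ | (6) |
| $(10,30)$ | $1.3$ | none given | $1.30$ | (5), $b=3$, $t=2$ |
| $(10,1000)$ | $1.09$ | none given | $1.20$ | (5), $b=1$, $t=11$ |

## IX. Conclusion

Sorting the caches or the signals into nested subspaces gives one converse inequality per layer, and their sum matches a segment of the key superposition tradeoff. For schemes with negligible private randomness, this proves exact optimality at every memory size in the four cases of Theorem 1. It also proves uniform asymptotic optimality under arbitrary linear placement. Two questions remain: whether linear placement alone forces the exact tradeoff for $N\ge3$, and whether a scheme with nonlinear placement can do better.
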